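# Distributionally Robust Linear Quadratic Regulation with Non-Gaussian References: A Sharp Stationarity Threshold under Fast Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We consider output-feedback linear quadratic control from a known initial state, with independent zero-mean noises whose laws lie in Wasserstein balls. The centers of the balls are arbitrary zero-mean laws with positive definite covariance, for instance empirical ones. We compute the minimax cost over all nonlinear policies in the diffusion limit, where the sampling period $h$ tends to zero. The answer depends on how far the noise laws may drift over time, and it changes at drift $\sqrt h$. If the permitted drift is much larger than $\sqrt h$, even if it vanishes, linear policies are asymptotically optimal for every reference. If it is much smaller, and in particular if the noise is stationary, the inverse Fisher information of the measurement noise replaces its covariance in all but one term of the cost. A nonlinear controller approaches this value. For a scalar sensor whose readings are of any use, the stationary value equals that of the best linear policy exactly when the measurement reference is Gaussian. Otherwise it is smaller, by a factor that can be arbitrarily large.

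## I. Introduction

This paper concerns a linear plant sampled $T$ times on a fixed interval $[0,\tau]$, with period $h=\tau/T$:
$$
x_{t+1}=x_t+h(A_tx_t+B_tu_t)+\sqrt h\,v_t,\qquad y_t=\sqrt h\,C_tx_t+w_t,\qquad x_0=0. \tag{1}
$$
Here $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^p$. After division of the output by $\sqrt h$, this is the usual discretization of a plant with white process and measurement noise. A policy $\pi$ sets $u_t=\pi_t(y_0,\dots,y_t)$, with $\pi_t$ measurable. Under a joint noise law $\mathbb P$ it incurs the cost
$$
\mathcal J_T(\pi,\mathbb P)=\mathbb E\Big[x_T^\top Q_fx_T+h\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)\Big].
$$
The matrices are samples, such as $A_t=A(th)$, of continuous functions on $[0,\tau]$, with $Q,Q_f\succeq0$ and $R\succ0$.

> **Assumption 1.** The variables $v_0,\dots,v_{T-1},w_0,\dots,w_{T-1}$ are independent and have zero mean.

> **Assumption 2.** The references $\hat\mu_v,\hat\mu_w$ are zero-mean laws with finite covariances $\hat\Sigma_v,\hat\Sigma_w\succ0$. The references and the radii $r_v,r_w>0$ do not depend on $T$.

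Let $\mathbb W$ be the 2-Wasserstein distance. For $z\in\{v,w\}$, let $\mathcal W_z$ be the set of zero-mean laws $\mu$ with $\mathbb W(\mu,\hat\mu_z)\le r_z$. For a *drift* $\delta\in[0,\infty]$, let $\mathcal W(\delta)$ contain the product laws whose marginals satisfy
$$
\mu_{z_t}\in\mathcal W_z,\qquad \mathbb W(\mu_{z_t},\mu_{z_{t'}})\le\delta\qquad\text{for all }z,t,t'. \tag{2}
$$
The distributionally robust (DR) control problem is
$$
V_T(\delta)=\inf_\pi\ \sup_{\mathbb P\in\mathcal W(\delta)}\mathcal J_T(\pi,\mathbb P).
$$
We write $V_T^{\rm lin}(\delta)$ for the same value over linear policies. Following Schöbi, Lanzetti, Dörfler, D'Andrea and Terpin [1], we call the two players the engineer and the Devil.

Drift $0$ gives the stationary model of [1], and drift $\infty$ gives the nonstationary model of Taşkesen et al. [2]. Both papers prove that linear policies are optimal when the references are Gaussian. We ask what happens for other references, and what stationarity is then worth.

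> **Contributions.** *Under Assumptions 1 and 2, we determine the limit of $V_T(\delta_T)$ as $T\to\infty$ on both sides of the threshold $\delta_T\asymp\sqrt h$. Above it, linear policies are asymptotically optimal with no condition on the shape of the references. Below it, we give an exact Fisher-information formula and nonlinear controllers that approach it uniformly over the ambiguity set. We then compare the two values, for finite $\tau$ and for time-invariant plants as $\tau\to\infty$.*

### A. Why should a vanishing drift matter?

Suppose that $w_t=\pm1$ with equal probability. A linear filter sees noise of unit variance. A nonlinear filter subtracts the nearest atom from $y_t$ and reads off the small signal $\sqrt h\,C_tx_t$.

Now let the Devil move the atoms to $\pm1-a$ and give them probabilities $(1\pm a)/2$. The mean is still zero, but the position of the atoms reveals only $\sqrt h\,C_tx_t-a$. The engineer must infer $a$ from the frequencies of the atoms, which are as noisy as the sample mean.

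If the noise is stationary, $a$ is a single offset that can be calibrated from the whole past. If $a$ may vary, it can imitate the state, and the nonlinear filter loses its advantage. Amplitudes that are large multiples of $\sqrt h$ suffice. Once the atoms are slightly smoothed, the change costs only $O(|a|)$ in Wasserstein distance. The proofs below extend this mechanism to every reference.

### B. Related work

Linear or affine policies are known to be optimal for Gaussian references [1], [2], [3]. They are also optimal for elliptical references when the noises need not be independent [3], [4]. These proofs use a worst-case law under which conditional expectations are linear. A general reference with independent noises offers no such law, and exact state estimation is #P-hard for general laws [3]. Affine policies can fail when the means are uncertain [5], and regret under drifting moments is studied in [6]. Here all means are zero, and the issue is the shape of the law.

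For a *known* smooth noise law, Goggin [7] showed in the scaling (1) that a Kalman filter applied to score-transformed outputs is asymptotically optimal. See also [8], and [9] for rates. That filter is not robust here, because a small change of the law biases the score and the bias is amplified by $h^{-1/2}$. Least favorable laws of minimal Fisher information go back to Huber [10] and were used in filtering by Masreliez and Martin [11].

Our dichotomy has a static relative in regression. With identically distributed errors, adaptive estimators can beat least squares [12], [13]. For errors that are merely independent, Hansen [14] used tilting to show that least squares is best among unbiased estimators; see [15] for the role of unbiasedness there. We borrow tilting, the van Trees argument [16], the zero-bias identity [17] and the median of means [18]. To our knowledge, the minimax values, the drift threshold and the controller below are new.

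## II. Theoretical Result

### A. The two limiting values and the threshold

Let $\Phi$ be the transition matrix of $A(\cdot)$, and define $S$ and $L$ by
$$
-\dot S=A^\top S+SA+Q-SBR^{-1}B^\top S,\qquad S(\tau)=Q_f,\qquad L=R^{-1/2}B^\top S.
$$
A *kernel* is a square-integrable matrix function $k(s,\sigma)$ on $0\le\sigma\le s\le\tau$. It is the weight that a linear filter gives at time $s$ to the output at time $\sigma$. The response of the filtering error to process noise is
$$
\Psi_k(s,\sigma)=L(s)\Phi(s,\sigma)-\int_\sigma^s k(s,\sigma')C(\sigma')\Phi(\sigma',\sigma)\,d\sigma'.
$$
Double integrals are taken over this triangle, and $\Sigma(\mu)$ denotes the covariance of $\mu$.

**The Gaussian value.** For covariance paths $\Sigma_v(\cdot),\Sigma_w(\cdot)$, set
$$
\mathcal J_G(k;\Sigma_v,\Sigma_w)=\int_0^\tau\operatorname{tr}(S\Sigma_v)+\iint\operatorname{tr}\big(\Psi_k\Sigma_v(\sigma)\Psi_k^\top+k\Sigma_w(\sigma)k^\top\big).
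$$
Its infimum over $k$ is the continuous-time LQG cost. Let $\mathcal S(\delta)$ be the set of covariance paths of step functions $\sigma\mapsto(\mu_v(\sigma),\mu_w(\sigma))$ that obey (2). Define
$$
V_G(\delta)=\sup_{\mathcal S(\delta)}\ \inf_k\ \mathcal J_G .
$$

The covariances of the laws in $\mathcal W_z$ form the convex compact Gelbrich ball $\mathcal G_z$ of radius $r_z$ around $\hat\Sigma_z$. One inclusion is Gelbrich's inequality [19], and linear images of $\hat\mu_z$ give the other. Hence $V_G(0)$ and $V_G(\infty)$ depend on the references only through their covariances.

**The Fisher value.** Following Huber [10], define the inverse Fisher information $\Gamma(\mu)$ of any law by
$$
a^\top\Gamma(\mu)a=\inf\{\operatorname{Var}_\mu f:\ f\in C_b^\infty,\ \mathbb E_\mu\nabla f=a\}.
$$
Here $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives. Split a kernel into its time average $\bar k(s)=s^{-1}\int_0^sk(s,\sigma)\,d\sigma$ and the remainder, and set
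$$
P_v=\int_0^\tau S+\iint\Psi_k^\top\Psi_k,\qquad P_{\rm dc}=\iint\bar k^\top\bar k,\qquad P_{\rm ac}=\iint(k-\bar k)^\top(k-\bar k),
$$
$$
\mathcal J_F(k;\Sigma_v,\Sigma_w,\Gamma)=\operatorname{tr}(P_v\Sigma_v)+\operatorname{tr}(P_{\rm dc}\Sigma_w)+\operatorname{tr}(P_{\rm ac}\Gamma).
$$
For constant covariances and $\Gamma=\Sigma_w$, this equals $\mathcal J_G$. Define
$$
V_F=\sup_{\Sigma_v\in\mathcal G_v,\ \mu\in\mathcal W_w}\ \inf_k\ \mathcal J_F\big(k;\Sigma_v,\Sigma(\mu),\Gamma(\mu)\big).
$$

> **Theorem 1 (Stationarity threshold).** *Let Assumptions 1 and 2 hold, and let $\delta_T\to\delta\in[0,\infty]$ as $T\to\infty$.*
>
> (a) *$V_T^{\rm lin}(\delta_T)\to V_G(\delta)$.*
>
> (b) *If $\delta_T/\sqrt h\to\infty$, then $V_T(\delta_T)\to V_G(\delta)$. Thus linear policies are asymptotically optimal.*
>
> (c) *If $\delta_T/\sqrt h\to0$, and in particular if the noise is stationary, then $V_T(\delta_T)\to V_F$.*

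**Linear optimality without Gaussianity.** In the nonstationary model, the limiting value is the one obtained by replacing each reference with the Gaussian of equal covariance. This holds for discrete, multimodal and skewed references alike.

**What stationarity buys.** Against stationary noise, only the time average of the kernel is charged the covariance. The remainder is charged the inverse Fisher information. By (a), linear policies cannot collect this saving.

**Scope.** The theorem is asymptotic and gives no rate. It does not identify the limit when $\delta_T/\sqrt h$ tends to a positive constant. The initial state is known, because a single non-Gaussian draw would not be averaged out by fast sampling.

### B. Technical tools

**Reduction to filtering.** Let $\xi_{t+1}=(I+hA_t)\xi_t+\sqrt h\,v_t$ with $\xi_0=0$. The purified outputs [20] are $\eta_t=\sqrt h\,C_t\xi_t+w_t$. Let $S_t$ and $K_t$ be the discrete Riccati solution and LQR gain, and put
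$$
\tilde R_t=R_t+hB_t^\top S_{t+1}B_t,\qquad L_t=\tilde R_t^{1/2}K_t,\qquad g_t=-\tilde R_t^{1/2}\big(u_t+K_t(x_t-\xi_t)\big).
$$
Since $x_t-\xi_t$ depends only on past inputs, policies correspond one-to-one to sequences of functions $g_t(\eta_0,\dots,\eta_t)$. Linear policies correspond to linear functions. Completing squares gives
$$
\mathcal J_T=h\sum_t\operatorname{tr}\big(S_{t+1}\Sigma(\mu_{v_t})\big)+h\sum_t\mathbb E|L_t\xi_t-g_t|^2. \tag{3}
$$
The sequences $S_t$ and $L_t$ converge uniformly to $S$ and $L$.

We use Sion's theorem [21] in the following form. For a function on a product of convex sets that is convex and lower semicontinuous in one variable, and concave and upper semicontinuous in the other, $\inf\sup=\sup\inf$ if one of the sets is compact. The next three lemmas are proved in the Appendix.

**Lemma 1 (Inverse Fisher information).** *The matrix $\Gamma(\mu)\succeq0$ is well defined. For each $\varepsilon>0$ there is a map $\varphi:\mathbb R^p\to\mathbb R^p$ with entries in $C_b^\infty$ such that $\mathbb E_\mu\nabla\varphi=I$ and $\operatorname{Cov}_\mu\varphi\preceq\Gamma(\mu)+\varepsilon I$. Moreover:*

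1. *$\Gamma(\mu)\preceq\Sigma(\mu)$, with equality for Gaussian laws. For $p=1$, equality holds only for Gaussian laws.*
2. *$\Gamma(\mu*\mu')\succeq\Gamma(\mu)$. An invertible linear map $D$ transforms $\Gamma$ into $D\Gamma D^\top$.*
3. *If $\mu$ is a convolution with a nondegenerate Gaussian, then $\Gamma(\mu)$ is the inverse of its Fisher information matrix.*
4. *If $\mu_j\to\mu$ weakly, then $\Gamma(\mu_j)\preceq\Gamma(\mu)+o(1)I$.*

**Lemma 2 (The ball).** *The set $\mathcal W_w$ is weakly compact. For $\mu\in\mathcal W_w$, let*
$$
\mathcal O(\mu)=\{O\succeq0:\operatorname{tr}O\le r_w^2-\mathbb W(\mu,\hat\mu_w)^2\}.
$$
*If $\mu_j\to\mu$ weakly in $\mathcal W_w$, every limit point of $\Sigma(\mu_j)$ lies in $\Sigma(\mu)+\mathcal O(\mu)$. Conversely, $\mu*\mathcal N(0,O)\in\mathcal W_w$ for every $O\in\mathcal O(\mu)$.*

Call a law *regular* if it is the convolution of a compactly supported zero-mean law with some $\mathcal N(0,\varepsilon I)$, $\varepsilon>0$. Its *tilt* $\mu^\lambda$ is obtained by multiplying its density by $e^{\lambda^\top x}$, normalizing, and recentering to mean zero. Write $p_\lambda$ for the density of $\mu^\lambda$, and $\psi_\lambda=-\nabla\log p_\lambda$.

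**Lemma 3 (Regular laws).**

1. *Let $\varepsilon>0$, and let finitely many laws in $\mathcal W_z$ have pairwise distances at most $\delta$. Each such $\mu$ can be replaced by a regular $\mu'$ with*
$$
\mathbb W(\mu',\hat\mu_z)<r_z,\qquad\Sigma(\mu')\succeq(1-\varepsilon)\Sigma(\mu),\qquad\Gamma(\mu')\succeq(1-\varepsilon)\Gamma(\mu).
$$
*If $\delta>0$, the new pairwise distances can be made smaller than $\delta$.*
2. *A regular $\mu$ has a bounded symmetric matrix field $H$ with $\mathbb E_\mu H=\Sigma(\mu)$ and $\mathbb E_\mu[xf]=\mathbb E_\mu[H\nabla f]$ for all $f\in C_b^1$.*
3. *For regular $\mu$, we have $\mathbb W(\mu^\lambda,\mu)=O(|\lambda|)$. The matrices $\Sigma(\mu^\lambda)$ and $\Gamma(\mu^\lambda)$ are continuous in $\lambda$, and*
$$
\nabla_\lambda\log p_\lambda(w)=w-\Sigma(\mu^\lambda)\psi_\lambda(w).
$$

### C. Proof of Theorem 1

We first bound the linear value from above, and then bound the cost of all policies from below. The upper bound in (c) is proved in Section III.

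**Upper bound for linear policies.** Since $\mathbb W^2$ is jointly convex under mixing, $\mathcal S(\delta)$ is convex. It contains the constant path $\hat\Sigma=(\hat\Sigma_v,\hat\Sigma_w)$.

On the subset $(1-\varepsilon)\mathcal S(\delta)+\varepsilon\hat\Sigma$, the cost $\mathcal J_G$ is uniformly coercive in $k$. We may therefore restrict $k$ to a weakly compact ball and apply Sion's theorem. As $\mathcal J_G$ is linear and monotone in the covariances, we obtain a kernel with $\sup_{\mathcal S(\delta)}\mathcal J_G\le V_G(\delta)/(1-\varepsilon)$. Hence
$$
\inf_k\ \sup_{\mathcal S(\delta)}\mathcal J_G=V_G(\delta). \tag{4}
$$

The supremum in (4) is continuous in $k\in L^2$, so we may take a nearly optimal $k$ to be continuous. Use the policy $g_t=\sqrt h\sum_{i<t}k(th,ih)\eta_i$. By (3) and convergence of Riemann sums, its worst-case cost is at most $\sup_{\mathcal S(\delta_T)}\mathcal J_G+o(1)$.

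Every path in $\mathcal S(\delta_T)$ is uniformly within $o(1)$ of a path in $\mathcal S(\delta)$. For $\delta=0$ this holds because the covariance is $\mathbb W$-Lipschitz on the balls. For $0<\delta<\delta_T$ with $\delta$ finite, mix the laws with the references, giving the references weight $1-\delta^2/\delta_T^2$. If $\delta_T\le\delta$, there is nothing to prove. Thus
$$
\limsup V_T^{\rm lin}(\delta_T)\le V_G(\delta). \tag{5}
$$

**A randomized Devil.** Fix a step path of regular laws, with covariances $\Sigma_v(\sigma),\Sigma_w(\sigma)$ and with $\Gamma(\sigma)=\Gamma(\mu_w(\sigma))$. Divide $[0,\tau]$ into intervals $I_1,\dots,I_\ell$ on which the path is constant.

Fix a smooth compactly supported density on $\mathbb R^p$ with finite Fisher information. Draw $\theta_1,\dots,\theta_\ell$ independently from its dilation by a factor $M$. Given $\theta$, let the noises be independent, with
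$$
v_i\sim\mu_v(ih),\qquad w_i\sim\mu_w(ih)^{\sqrt h\,\theta_j}\quad\text{for }ih\in I_j. \tag{6}
$$

Fix $s\in(0,\tau)$, and let $t=\lfloor s/h\rfloor$ and $c_T\to c\in\mathbb R^n$. Let $\alpha:[0,s]\to\mathbb R^n$ be continuous, and let $\beta$ equal a constant $\beta_j\in\mathbb R^p$ on each $I_j$. Define $\chi$ by $\dot\chi=A\chi+\Sigma_v\alpha$ and $\chi(0)=0$, and put $e=C\chi-\Sigma_w\beta$. We claim that
$$
\begin{aligned}
\liminf_T\ \inf_g\ \mathbb E\big(c_T^\top\xi_t-g(\eta_0,\dots,\eta_t)\big)^2\ \ge\ &2c^\top\chi(s)-\frac{c_0}{M^2}\sum_j|\beta_j|^2\\
&-\int_0^s\big(\alpha^\top\Sigma_v\alpha+e^\top\Gamma^{-1}e+2\beta^\top e+\beta^\top\Sigma_w\beta\big),
\end{aligned} \tag{7}
$$
where $c_0$ depends only on the fixed density.

To prove (7), let $H_i$ be the field of Lemma 3(2) for $v_i$. We differentiate in the direction that moves $v_i$ by $\sqrt h\,H_i(v_i)\alpha(ih)$, for $i<t$, and moves $\theta_j$ by $\beta_j$. The state $\xi_i$ then moves by $\zeta_i$, where
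$$
\zeta_{i+1}=(I+hA_i)\zeta_i+hH_i(v_i)\alpha(ih),\qquad\zeta_0=0.
$$
Because the $H_i(v_i)$ are bounded and independent, $\operatorname{Cov}\zeta_i=O(h)$. Also $\mathbb E\zeta_i=\chi(ih)+o(1)$, uniformly in $i$.

Write $\Sigma_i$ and $\psi_i$ for the covariance and score of the tilted law of $w_i$. By Lemma 3(3), the log-likelihood of $(\eta_0,\dots,\eta_t)$ given $(\theta,v)$ has directional derivative
$$
U=\sqrt h\sum_{i\le t}\Big[\psi_i(w_i)^\top\big(C_i\zeta_i-\Sigma_i\beta(ih)\big)+w_i^\top\beta(ih)\Big].
$$
Let $\omega$ be the negative gradient of the log-density of $\theta_j$, and set
$$
Z=\sqrt h\sum_{i<t}\alpha(ih)^\top v_i+\sum_j\beta_j^\top\omega(\theta_j)-U.
$$

For bounded $g$, the function $\mathbb E[g\mid\theta,v]$ is $C^1$ with bounded gradient on the support of $(\theta,v)$. Its directional derivative is $\mathbb E[gU\mid\theta,v]$. Lemma 3(2) in each $v_i$, and integration by parts in each $\theta_j$, therefore give $\mathbb E[Zg]=0$. This extends to all square-integrable $g$.

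Next, $\mathbb E[U\mid\theta,v]=0$, $\mathbb E\omega(\theta_j)=0$, and $\theta$ is independent of $v$. So the three parts of $Z$ are orthogonal, and $\mathbb E[Z\xi_t]=\mathbb E\zeta_t$. Consequently
$$
\mathbb E(c_T^\top\xi_t-g)^2\ge2\,\mathbb E[Z(c_T^\top\xi_t-g)]-\mathbb EZ^2=2c_T^\top\mathbb E\zeta_t-\mathbb EZ^2 .
$$
Given $(\theta,v)$, the summands of $U$ are independent and centered. We have $\mathbb E[w_i\psi_i^\top\mid\theta]=I$, and $\mathbb E[\psi_i\psi_i^\top\mid\theta]$ is the Fisher information of the tilted law. The tilts are $O(\sqrt h)$, so Lemmas 1(3) and 3(3) give
$$
\mathbb EU^2\to\int_0^s(e^\top\Gamma^{-1}e+2\beta^\top e+\beta^\top\Sigma_w\beta).
$$
The other two parts of $Z$ give the remaining terms of (7).

**Choice of direction.** The minimizations of $\mathcal J_G$ and $\mathcal J_F$ decouple over $s$ and over the rows of $k$. Fix a row $c^\top$ of $L(s)$, and let $\kappa(\sigma)^\top$ be the corresponding row of $k(s,\sigma)$. The corresponding row of $\Psi_k$ is $\alpha^\top$, where
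$$
\alpha(\sigma)=\Phi(s,\sigma)^\top c-\int_\sigma^s\Phi(\sigma',\sigma)^\top C(\sigma')^\top\kappa(\sigma')\,d\sigma'.
$$
The cost of this row is $\int_0^s(\alpha^\top\Sigma_v\alpha+\kappa^\top\mathcal A\kappa)$. The operator $\mathcal A$ is
$$
\mathcal A\kappa=\Sigma_w\kappa\quad\text{for }\mathcal J_G,\qquad \mathcal A\kappa=\Gamma(\kappa-\bar\kappa)+\Sigma_w\bar\kappa\quad\text{for }\mathcal J_F,
$$
where in the second case the path is constant. For regular laws, $\mathcal A$ is self-adjoint and coercive.

Take the unique minimizer $\kappa$, its associated $\alpha$ and $\chi$, and its cost $f$. By Fubini's theorem, the first-order condition is
$$
C\chi=\mathcal A\kappa. \tag{8}
$$
In particular, $\kappa$ is bounded and piecewise continuous. Moreover,
$$
c^\top\chi(s)=\int_0^s(\alpha^\top\Sigma_v\alpha+\kappa^\top C\chi)=f.
$$

*For $\mathcal J_F$,* take $\ell=1$ and $\beta=\bar\kappa$. Then $e=\Gamma(\kappa-\bar\kappa)$ and $\int_0^s\beta^\top e=0$, so the integral in (7) equals $f$. The right side of (7) tends to $f$ as $M\to\infty$.

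*For $\mathcal J_G$,* let the mesh of the partition tend to zero. Take $M=\ell$, and let $\beta_j$ be the average of $\kappa$ on $I_j\cap[0,s]$, or zero if this set is null. Then $\beta\to\kappa$ and $e\to0$ in $L^2$, and the right side of (7) again tends to $f$.

**Lower bounds.** The worst-case cost of a policy is at least its average over $\theta$, provided that every realization of (6) belongs to $\mathcal W(\delta_T)$.

For (c), take $\Sigma_v\in\mathcal G_v$ and $\mu\in\mathcal W_w$. Choose a law in $\mathcal W_v$ with covariance $\Sigma_v$, and regularize both laws by Lemma 3(1). This lowers $\inf_k\mathcal J_F$ by at most the factor $1-\varepsilon$. With $\ell=1$, every realization of (6) is stationary. For fixed $M$ and large $T$, it lies in the balls by Lemma 3(3).

Now write the last sum in (3) as an integral over $s$, and apply (7) to each row. Fatou's lemma, used as $T\to\infty$ and again as $M\to\infty$, yields
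$$
\liminf V_T(\delta_T)\ge\liminf V_T(0)\ge V_F. \tag{9}
$$

For (b), regularize a step path of laws that obeys (2) with drift $\delta$. If $\delta=0$, keep it constant. For fixed $\ell$ and $M$, the tilts move each law by $O(\sqrt h)$. Thus (6) obeys (2) with drift $\delta_T$ for large $T$. For $\delta>0$ this follows from the strict inequalities of Lemma 3(1), and for $\delta=0$ from $\delta_T/\sqrt h\to\infty$. The same two uses of Fatou's lemma give
$$
\liminf V_T(\delta_T)\ge V_G(\delta). \tag{10}
$$

**Tightness.** Inequalities (5) and (10) prove (b), and they prove (a) when $\delta>0$.

For (a) with $\delta=0$, note that $V_T^{\rm lin}(0)$ depends only on $\mathcal G_v$ and $\mathcal G_w$. We may therefore replace the references by Gaussians of the same covariance. Every matrix in $\mathcal G_w$ is then the covariance of a Gaussian in the ball, so $V_F=V_G(0)$ by Lemma 1(1). Inequality (9) gives $\liminf V_T^{\rm lin}(0)\ge V_G(0)$. Since $V_T^{\rm lin}(\delta_T)\ge V_T^{\rm lin}(0)$, this and (5) prove (a).

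Part (c) follows from (9) and Theorem 4 below. ∎

### D. On the Gaussian-reference assumption

Say that the measurements are *useful* if $V_G(0)$ is smaller than the worst-case cost of the kernel $k=0$.

> **Theorem 2 (When stationarity pays).** *We always have $V_F\le V_G(0)$. Equality holds if $\hat\mu_w$ is Gaussian, whatever $\hat\mu_v$ is. The inequality is strict if the measurements are useful and $\Gamma(\hat\mu_w)\prec\hat\Sigma_w$. For $p=1$, the latter condition says exactly that $\hat\mu_w$ is not Gaussian.*

*Proof.* All claims except strictness follow from Lemma 1(1) and the preceding argument.

The supremum defining $V_F$ is attained. Indeed, along a maximizing sequence we may assume that $\Sigma_{v,j}\to\Sigma_v^*$, $\mu_j\to\mu$ weakly, and $\Sigma(\mu_j)\to\Sigma(\mu)+O$. By Lemma 2 and Lemma 1(2) and (4), the pair $\Sigma_v^*$ and $\mu^*=\mu*\mathcal N(0,O)$ is a maximizer. Write $\Sigma^*=\Sigma(\mu^*)$ and $\Gamma^*=\Gamma(\mu^*)$.

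By coercivity, the infimum in (4) with $\delta=0$ is attained at some $k^*$. It is nonzero because the measurements are useful. Suppose that $V_F=V_G(0)$. Then equality holds throughout
$$
V_F\le\mathcal J_F(k^*;\Sigma_v^*,\Sigma^*,\Gamma^*)\le\mathcal J_G(k^*;\Sigma_v^*,\Sigma^*)\le V_G(0). \tag{11}
$$

The last equality says that $\mu^*$ maximizes $\mathbb E[w^\top Pw]$ over $\mathcal W_w$, where $P=\iint k^{*\top}k^*\ne0$. Choose $\gamma>\lambda_{\max}(P)$ so that $D=\gamma(\gamma I-P)^{-1}$ satisfies $\operatorname{tr}(\hat\Sigma_w(D-I)^2)=r_w^2$. The function $x\mapsto x^\top Px-\gamma|x-y|^2$ has the unique maximizer $Dy$. Integrating against an optimal coupling shows that the only maximizing law is the image of $\hat\mu_w$ under $D$. Thus
$$
\Sigma^*-\Gamma^*=D\big(\hat\Sigma_w-\Gamma(\hat\mu_w)\big)D\succ0.
$$

The middle equality in (11) now forces $P_{\rm ac}(k^*)=0$. So $k^*(s,\cdot)$ is constant for almost every $s$.

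Finally, $V_F\le\inf_k\mathcal J_G(k;\Sigma_v^*,\Sigma^*)$, so $k^*$ attains this infimum. By (8), its rows satisfy $\Sigma^*\kappa=C\chi$, where $C\chi$ is continuous and vanishes at $0$. A constant row must therefore be zero. This gives $k^*=0$, a contradiction. ∎

For time-invariant plants, the calibration term $P_{\rm dc}$ is negligible over long horizons. Let $G(\Sigma_v,\Gamma)$ be the steady-state continuous-time LQG cost for noise intensities $\Sigma_v,\Gamma\succ0$. Extend it to semidefinite arguments by limits from above.

> **Theorem 3 (Long horizons).** *Let $A,B,C,Q,R$ be constant, with $(A,B)$ stabilizable and $(A,C)$, $(A,Q^{1/2})$ detectable. Then, for every $\delta\in[0,\infty]$,*
> $$
> \lim_{\tau\to\infty}\frac{V_F}{\tau}=\sup_{\Sigma_v\in\mathcal G_v,\ \mu\in\mathcal W_w}G\big(\Sigma_v,\Gamma(\mu)\big),\qquad
> \lim_{\tau\to\infty}\frac{V_G(\delta)}{\tau}=\sup_{\mathcal G_v\times\mathcal G_w}G(\Sigma_v,\Sigma_w).
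> $$

*Proof.* We have $\mathcal J_F(k;\Sigma_v,\Sigma(\mu),\Gamma(\mu))\ge\mathcal J_G(k;\Sigma_v,\Gamma(\mu))$. Both lower bounds then follow from Lemma 3(1) and the convergence of the two Riccati equations.

For the upper bounds, consider the kernels $k=L(s)e^{(A-KC)(s-\sigma)}K$ with $A-KC$ Hurwitz. They have $\Psi_k=L(s)e^{(A-KC)(s-\sigma)}$. Let $\mathcal K$ be their convex hull.

For $k\in\mathcal K$, exponential decay gives $|\bar k(s)|=O(\min\{1,1/s\})$, and hence $P_{\rm dc}=O(\log\tau)$. The matrices $P_v/\tau$ and $P_{\rm ac}/\tau$ converge. So $\mathcal J_F/\tau$ converges, uniformly on bounded sets of covariances, to a function $j(k;\Sigma_v,\Gamma)$. This function is convex in $k$, and linear and monotone in $(\Sigma_v,\Gamma)$. Optimality of the steady-state Kalman filter gives $\inf_{\mathcal K}j=G$.

Let $G_F$ denote the first supremum in the theorem. For each $\mu\in\mathcal W_w$, Sion's theorem gives $k\in\mathcal K$ with $\max_{\mathcal G_v}j(k;\Sigma_v,\Gamma(\mu))<G_F+\varepsilon$. By Lemma 1(4), this inequality persists in a weak neighborhood of $\mu$. Finitely many such neighborhoods cover $\mathcal W_w$, so $\limsup V_F/\tau\le G_F+\varepsilon$.

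For $V_G(\delta)$, apply Sion's theorem on $\mathcal G_v\times\mathcal G_w$ to choose a single $k\in\mathcal K$. The coefficients of $\Sigma_v(\sigma)$ and $\Sigma_w(\sigma)$ in $\mathcal J_G$ are bounded, and they converge to those of $j$ as $\tau-\sigma\to\infty$. Time-varying covariances therefore gain only $o(\tau)$. ∎

**Discussion.** Let $p=1$, $\hat\Sigma_w=\hat\sigma^2$ and $r=r_w$. Over long horizons, a drifting Devil imposes the effective sensor variance $(\hat\sigma+r)^2$. A stationary Devil can impose only
$$
\gamma^*=\max_{\mu\in\mathcal W_w}\Gamma(\mu).
$$
The unique law of maximal variance in the ball is a dilation of $\hat\mu_w$. By Lemma 1, $\gamma^*=(\hat\sigma+r)^2$ therefore holds only for a Gaussian reference. Also $\gamma^*\to\Gamma(\hat\mu_w)$ as $r\to0$. For the unit-variance logistic, Laplace and uniform laws, this limit is $9/\pi^2$, $1/2$ and $0$.

For a fixed finitely supported reference, $\gamma^*=r^2(1+O(r^2))$. The law $\hat\mu_w*\mathcal N(0,r^2)$ gives the lower bound. For the upper bound, choose $f\in C_b^\infty$ equal to $x-a$ near each atom $a$, with $|f|$ at most the distance to the atoms. Then $\operatorname{Var}f\le r^2$ and $\mathbb Ef'=1+O(r^2)$ throughout the ball.

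**Example.** Take the scalar integrator $A=0$, $B=C=Q=1$, with $R=\varrho^2$. Here $G(\Sigma_v,\Gamma)=\varrho\Sigma_v+\sqrt{\Sigma_v\Gamma}$. With $\sigma_v=\hat\Sigma_v^{1/2}+r_v$,
$$
\lim_{\tau\to\infty}\frac{V_G(\delta)}{V_F}=\frac{\varrho\sigma_v+\hat\sigma+r}{\varrho\sigma_v+\sqrt{\gamma^*}}.
$$
This exceeds one for every non-Gaussian measurement reference. For the two-point reference of Section I-A, it is unbounded as $\varrho=r\to0$.

The authors of [1] expect the stationary and nonstationary problems to agree over an infinite horizon. With the limit $h\to0$ taken first, Theorems 1–3 confirm this for Gaussian references. For the integrator, the agreement fails for every other measurement reference.

## III. A Controller for Stationary Noise

The controller faces three obstacles. It does not know the score of the noise. Any estimate of the score has a bias that is amplified by $h^{-1/2}$. Finally, the balls allow very rare and very large shocks, so local linearizations do not control the expected cost uniformly.

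We select a score from a finite list, cancel its bias exactly with weights that sum to zero, and apply it through a translation-equivariant estimator.

Let $N$ be a multiple of three. For $z_1,\dots,z_N\in\mathbb R^p$, split the points into three consecutive groups of equal size. Let $m(z)$ be the coordinatewise median of the three group means. For $\varphi$ as in Lemma 1, set
$$
\Theta_\varphi(z)=m(z)+\frac1N\sum_{i=1}^N\varphi\big(z_i-m(z)\big).
$$
Adding a vector to all the $z_i$ adds the same vector to $\Theta_\varphi$. Moreover,
$$
|\Theta_\varphi(z)-\Theta_\varphi(z')|\le\frac{c_\varphi}{N}\sum_i|z_i-z_i'|. \tag{12}
$$

Metrize weak convergence by $d(\mu,\mu')=\sum_{j\ge1}2^{-j}|\int f_j\,d(\mu-\mu')|$. Here $(f_j)$ is a convergence-determining sequence of 1-Lipschitz functions bounded by one. A *design* consists of a law $\mu_\nu$, a radius $\rho_\nu>0$, a continuous kernel $k_\nu$ and a map $\varphi_\nu$.

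> **Algorithm 1 (Self-calibrating score filter).**
> Take a finite list of designs. Set $N=3\lfloor\sqrt T\rfloor$ and $\Delta=Nh$. Divide time into blocks $0,1,\dots$ of $N$ steps.
>
> 1. *Select.* Let $\mu_{\rm emp}$ be the empirical law of the $\eta_i$ in block $0$. Choose $\nu$ minimizing $d(\mu_{\rm emp},\mu_\nu)/\rho_\nu$, and put $(k,\varphi)=(k_\nu,\varphi_\nu)$.
> 2. *Summarize.* For each completed block $j\ge1$, let $\sqrt h\,Y_j$ be the mean of its $\eta_i$. Let $\sqrt h\,\tilde Y_j$ be their image under $\Theta_\varphi$.
> 3. *Act.* In blocks $0$ and $1$, set $g_t=0$. In block $b\ge2$, let $k_{bj}=k(b\Delta,j\Delta)$, let $\bar k_b$ be their average over $1\le j<b$, and set
> $$
> g_t=\Delta\sum_{j=1}^{b-1}\Big[(k_{bj}-\bar k_b)\tilde Y_j+\bar k_bY_j\Big].
> $$

> **Theorem 4 (Uniform guarantee).** *For every $\varepsilon>0$ there is a finite list of designs, independent of $T$, with the following property. If $\delta_T/\sqrt h\to0$, the policies $\pi_T$ of Algorithm 1 satisfy*
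> $$
> \limsup_{T\to\infty}\ \sup_{\mathbb P\in\mathcal W(\delta_T)}\mathcal J_T(\pi_T,\mathbb P)\le V_F+\varepsilon.
> $$

The list is obtained by compactness, and we give no bound on its size.

### A. Construction of the designs

**Variance of the estimator.** Let $w_1,\dots,w_N$ be i.i.d. with law $\mu\in\mathcal W_w$. Put $\Gamma_N^\varphi(\mu)=N\operatorname{Cov}\Theta_\varphi(w)$. The constants below are uniform in $\mu$.

A coordinate of $m=m(w)$ exceeds $x$ in absolute value only if two group means do. By Chebyshev's inequality and independence, this has probability $O((Nx^2)^{-2})$. Hence $\mathbb E|m|^3=O(N^{-3/2})$.

Let $\hat D=N^{-1}\sum_i\nabla\varphi(w_i)$. Taylor's formula gives
$$
\Theta_\varphi(w)=\frac1N\sum_i\varphi(w_i)+(I-\hat D)m+O\big(\min\{|m|,|m|^2\}\big).
$$
The remainder is $O(|m|^{3/2})$, so its $L^2$ norm is $O(N^{-3/4})$. Hölder's inequality with exponents $6$ and $3$ gives $\|(\hat D-\mathbb E\hat D)m\|_{L^2}=O(N^{-1})$. Therefore
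$$
\sqrt N\,\Big\|\Theta_\varphi(w)-\frac1N\sum_i\varphi(w_i)\Big\|_{L^2}=O\big(\|I-\mathbb E_\mu\nabla\varphi\|+N^{-1/4}\big).
$$
It follows that $\Gamma_N^\varphi(\mu)$ is uniformly bounded. If $\mathbb E_{\mu_0}\nabla\varphi=I$, it also follows that
$$
\Gamma_N^\varphi(\mu)\to\operatorname{Cov}_{\mu_0}\varphi\qquad\text{as }N\to\infty\text{ and }\mu\to\mu_0\text{ weakly}. \tag{13}
$$

**Local designs.** Fix $\mu_0\in\mathcal W_w$. For $O\in\mathcal O(\mu_0)$, the law $\mu_0*\mathcal N(0,O)$ is admissible, and its inverse Fisher information dominates $\Gamma(\mu_0)$. Thus, for all $\Sigma_v\in\mathcal G_v$,
$$
\inf_k\mathcal J_F\big(k;\Sigma_v,\Sigma(\mu_0)+O,\Gamma(\mu_0)\big)\le V_F.
$$
Apply Sion's theorem on the compact convex set $\mathcal G_v\times\mathcal O(\mu_0)$. By density, we obtain one continuous kernel $k$ whose cost is below $V_F+\varepsilon/3$ on this entire set.

By Lemma 1, choose $\varphi$ with $\mathbb E_{\mu_0}\nabla\varphi=I$ so that replacing $\Gamma(\mu_0)$ by $\operatorname{Cov}_{\mu_0}\varphi$ adds less than $\varepsilon/3$. Then there is $\rho>0$ such that, for all large $N$,
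$$
\mathcal J_F\big(k;\Sigma_v,\Sigma(\mu),\Gamma_N^\varphi(\mu)\big)\le V_F+\varepsilon \tag{14}
$$
whenever $\Sigma_v\in\mathcal G_v$, $\mu\in\mathcal W_w$ and $d(\mu,\mu_0)<3\rho$. Otherwise, a sequence of violations with $\mu\to\mu_0$ and $N\to\infty$ would contradict (13) and Lemma 2.

The open balls with centers $\mu_0$ and radii $\rho$ cover $\mathcal W_w$. A finite subcover is our list of designs.

### B. Proof of Theorem 4

Fix $\mathbb P\in\mathcal W(\delta_T)$. Let $\mu$ be the law of $w_0$ and $\Sigma_v$ the covariance of $v_0$. All error terms below are uniform in $\mathbb P$, in time, and over the finite list.

Enlarge the probability space to include i.i.d. variables $w_i'\sim\mu$ with $\|w_i-w_i'\|_{L^2}\le\delta_T$. Take the pairs $(w_i,w_i')$ independent of each other and of $v$.

**Selection.** The states $\xi_i$ are bounded in $L^2$. Hence
$$
\mathbb E\,d(\mu_{\rm emp},\mu)\le N^{-1/2}+\delta_T+O(\sqrt h)\to0.
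$$
Suppose that $d(\mu_{\rm emp},\mu)\le\min_\nu\rho_\nu$. Since the balls cover $\mathcal W_w$, the minimal ratio in Step 1 is less than $2$. The selected design then has $d(\mu,\mu_\nu)<3\rho_\nu$. It therefore satisfies (14) with probability $1-o(1)$.

**Error of a fixed design.** For $i$ in block $j$,
$$
\eta_i=\sqrt h\,C_{jN}\xi_{jN}+w_i'+o(\sqrt h)\quad\text{in }L^2.
$$
This uses $\Delta\to0$, the continuity of $C$, and $\delta_T=o(\sqrt h)$.

Let $\Theta_j$ and $\bar w_j$ be the value of $\Theta_\varphi$ and the sample mean, both computed from the $w_i'$ in block $j$. Equivariance and (12) give, in $L^2$,
$$
\tilde Y_j=C_{jN}\xi_{jN}+h^{-1/2}\Theta_j+o(1),\qquad Y_j=C_{jN}\xi_{jN}+h^{-1/2}\bar w_j+o(1).
$$
Substitute these into Step 3. For $t$ in block $b\ge2$, convergence of Riemann sums gives
$$
L_t\xi_t-g_t=\sqrt h\sum_{N\le i<t}\Psi_k(th,ih)v_i-W_b+o(1), \tag{15}
$$
where
$$
W_b=\frac{\Delta}{\sqrt h}\sum_{j=1}^{b-1}\big[(k_{bj}-\bar k_b)\Theta_j+\bar k_b\bar w_j\big].
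$$
The process noises of block $0$ contribute $O(\sqrt\Delta)$ and are included in the remainder.

The pairs $(\Theta_j,\bar w_j)$ are i.i.d., and $\sum_j(k_{bj}-\bar k_b)=0$. Hence the unknown mean of $\Theta_j$ cancels exactly, and so do the cross-covariances of $\Theta_j$ and $\bar w_j$. This is where stationarity pays. We obtain $\mathbb EW_b=0$ and
$$
\mathbb E|W_b|^2=\Delta\sum_{j=1}^{b-1}\operatorname{tr}\Big[(k_{bj}-\bar k_b)\Gamma_N^\varphi(\mu)(k_{bj}-\bar k_b)^\top+\bar k_b\Sigma(\mu)\bar k_b^\top\Big].
$$

**Total cost.** The two leading terms in (15) are independent of each other and of block $0$. They are therefore independent of the selected index. The remainder stays $o(1)$ after selection because the list is finite.

The covariance of each $v_i$ is $\Sigma_v+O(\delta_T)$, and blocks $0$ and $1$ contribute $O(\Delta)$ to the cost. Thus (3) gives
$$
\mathcal J_T(\pi_T,\mathbb P)=\sum_\nu\Pr(\nu\text{ is selected})\,\mathcal J_F\big(k_\nu;\Sigma_v,\Sigma(\mu),\Gamma_N^{\varphi_\nu}(\mu)\big)+o(1).
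$$
All the values of $\mathcal J_F$ here are uniformly bounded, and the selected one satisfies (14) with probability $1-o(1)$. ∎

## IV. Conclusion

Under fast sampling, the optimality of linear policies in Wasserstein-robust control does not require Gaussian references. It is enough that the noise law may drift by much more than $\sqrt h$. Below that scale, the minimax cost is governed by Fisher information, and nonlinear feedback can be better by an arbitrarily large factor. The value at the critical scale, rates of convergence, and an efficient construction of the list of designs remain open.

## Appendix. Proofs of the lemmas

**Proof of Lemma 1.** The linear map $f\mapsto\mathbb E_\mu\nabla f$ is onto, as smooth truncations of linear functions show. Choose $f_1,\dots,f_p$ mapped to the standard basis. Center them and project them in $L^2(\mu)$ orthogonally to the centered functions in the kernel of this map. The Gram matrix of the projections is $\Gamma(\mu)$. Approximating the projections gives $\varphi$.

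(1) Truncations of $a^\top x$ give $\Gamma\preceq\Sigma$. For a Gaussian law, $\operatorname{Cov}(f,a^\top x)=a^\top\Sigma\,\mathbb E\nabla f$, and Cauchy–Schwarz gives equality.

If $p=1$ and $\Gamma=\Sigma$, then $\operatorname{Var}(x+tf)\ge\Sigma(1+t\,\mathbb Ef')^2$ for all $t$, by truncation. Equality holds at $t=0$. Differentiating gives $\operatorname{Cov}(x,f)=\Sigma\,\mathbb Ef'$ for all $f\in C_b^\infty$. Applied to sines and cosines, this identifies the Gaussian characteristic function.

(2) Replacing $f$ by $\int f(\cdot+y)\,\mu'(dy)$ and $\mu*\mu'$ by $\mu$ preserves the expected gradient and does not increase the variance. The second claim is a change of variables.

(3) The score $\psi$ lies in $L^2(\mu)$, and $\mathbb E\nabla f=\operatorname{Cov}(\psi,f)$. Use Cauchy–Schwarz and the density of $C_b^\infty$ in $L^2(\mu)$.

(4) With $\varphi$ chosen for $\mu$, we have $D_j=\mathbb E_{\mu_j}\nabla\varphi\to I$. Therefore $\Gamma(\mu_j)\preceq\operatorname{Cov}_{\mu_j}(D_j^{-1}\varphi)\to\operatorname{Cov}_\mu\varphi$. ∎

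**Proof of Lemma 2.** Second moments are bounded on $\mathcal W_w$. So the set is tight, and weak limits have mean zero.

Let $\mu_j\to\mu$ and $\Sigma(\mu_j)\to\Sigma(\mu)+O$. Fatou's lemma gives $O\succeq0$. Along a subsequence, optimal couplings $(X_j,Y_j)$ of $\mu_j$ and $\hat\mu_w$ converge in law to a coupling $(X,Y)$.

The products $X_j^\top Y_j$ are uniformly integrable, because $X_j$ is bounded in $L^2$ and $Y_j$ has a fixed law with finite variance. Hence
$$
r_w^2\ge\lim\mathbb E|X_j-Y_j|^2=\operatorname{tr}O+\mathbb E|X-Y|^2\ge\operatorname{tr}O+\mathbb W(\mu,\hat\mu_w)^2.
$$
This also proves closedness. For the converse, add independent $\mathcal N(0,O)$ noise in an optimal coupling. ∎

**Proof of Lemma 3.** (1) Let $\mu^\circ=\hat\mu_z*\mathcal N(0,\varepsilon_0I)$ lie strictly inside the ball. Replace each $\mu$ by $(1-t)\mu+t\mu^\circ$, with $t>0$ small. By convexity of $\mathbb W^2$, the distance constraints become strict. The new covariance dominates $(1-t)\Sigma(\mu)+t\varepsilon_0I$.

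Choose $c>0$ with $\Gamma(\mu^\circ)\succeq c\,\Gamma(\mu)$. The variance under a mixture is at least the mixture of the variances. Together with Cauchy–Schwarz, this gives
$$
\Gamma\big((1-t)\mu+t\mu^\circ\big)\succeq\frac{\Gamma(\mu)}{1-t+t/c}.
$$

Next convolve with a sufficiently narrow isotropic Gaussian density $q$. This decreases neither $\Sigma$ nor $\Gamma$. Finally, condition the other factor of the convolution on a large ball, and recenter it.

As the ball grows, the resulting laws converge in $\mathbb W$. Their Fisher information matrices also converge, by dominated convergence. Indeed, before recentering, Cauchy–Schwarz bounds $|\nabla p|^2/p$ by twice the convolution of $|\nabla q|^2/q$ with the unconditioned factor.

(2) Write $\mu$ as the law of $X+\sqrt\varepsilon\,G$, where $G$ is standard normal and the support of $X$ has diameter $d_0$. Let $p$ be the density of $\mu$ and $q$ that of $\sqrt\varepsilon\,G$. Take an independent copy $X'$ of $X$ and an independent uniform $U$ on $[0,1]$. Put $X_U=UX+(1-U)X'$.

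Gaussian integration by parts and symmetrization give
$$
\mathbb E_\mu[xf]=\varepsilon\,\mathbb E_\mu\nabla f+\tfrac12\mathbb E\big[(X-X')(X-X')^\top\nabla f(X_U+\sqrt\varepsilon\,G)\big].
$$
So we may take
$$
H(x)=\varepsilon I+\frac{\mathbb E[(X-X')(X-X')^\top q(x-X_U)]}{2p(x)},
$$
whose mean is $\Sigma(\mu)$. Since $q(x-X_U)\le e^{d_0^2/8\varepsilon}\big(q(x-X)+q(x-X')\big)$, we have $\|H\|\le\varepsilon+d_0^2e^{d_0^2/8\varepsilon}$.

(3) Every tilt is regular with the same $\varepsilon$ and $d_0$, so its field $H$ obeys the same bound. Along the uncentered tilts with parameter $t\lambda$, $0\le t\le1$,
$$
\frac d{dt}\mathbb Ef=\operatorname{Cov}(\lambda^\top x,f)=\mathbb E[(H\lambda)^\top\nabla f],
$$
where $H$ is the suitably translated field of the current law. This is the continuity equation with velocity $O(|\lambda|)$. A weakly continuous solution with bounded velocity is Lipschitz in $\mathbb W$, with that bound as its constant [22, Theorem 8.3.1]. Recentering only reduces the distance to the zero-mean law $\mu$.

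Continuity of the covariance and of the Fisher information follows by dominated convergence, since $p$ has Gaussian tails and $\nabla\log p$ grows at most linearly.

Finally, let $\Lambda$ be the log-moment generating function of $\mu$ and $a=\nabla\Lambda(\lambda)$. Then
$$
\log p_\lambda(w)=\log p(w+a)+\lambda^\top(w+a)-\Lambda(\lambda).
$$
Differentiating in $\lambda$, with $\nabla^2\Lambda=\Sigma(\mu^\lambda)$, gives the stated identity. ∎

## References

[1] A. Schöbi, N. Lanzetti, F. Dörfler, R. D'Andrea, and A. Terpin, "Distributionally robust linear quadratic Gaussian regulator with stationary distributions," arXiv:2410.22826.

[2] B. Taşkesen, D. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," *NeurIPS*, 2023.

[3] B. Taşkesen, D. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

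[4] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[5] "Distributionally robust regret in linear-quadratic control," arXiv:2612.17705, 2026, Appendix E.3.

[6] L.-B. Fiechtner and J. Blanchet, "Regret-optimal linear-quadratic control under distributional drift," arXiv:2610.09220, 2026.

[7] E. M. Goggin, "Convergence of filters with applications to the Kalman–Bucy case," *IEEE Trans. Inf. Theory*, 1992.

[8] R. Liptser and O. Zeitouni, "Robust diffusion approximation for nonlinear filtering," *J. Math. Systems Estim. Control*, 1998.

[9] I. Banerjee and I. Gurvich, "Goggin's corrected Kalman filter: Guarantees and filtering regimes," arXiv:2502.14053, 2025.

[10] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

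[11] C. Masreliez and R. Martin, "Robust Bayesian estimation for the linear model and robustifying the Kalman filter," *IEEE Trans. Autom. Control*, 1977.

[12] C. Stein, "Efficient nonparametric testing and estimation," *Proc. Third Berkeley Symp.*, 1956.

[13] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, 1982.

[14] B. E. Hansen, "A modern Gauss–Markov theorem," *Econometrica*, 2022.

[15] B. M. Pötscher and D. Preinerstorfer, "A modern Gauss–Markov theorem? Really?," MPRA Paper 112185, 2022.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] L. Goldstein and G. Reinert, "Stein's method and the zero bias transformation with application to simple random sampling," *Ann. Appl. Probab.*, 1997.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

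[19] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces," *Math. Nachr.*, 1990.

[20] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, 2006.

[21] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[22] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
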